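# A Short Proof of Exact Support Recovery in Sparse Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazumdar and Pal showed that the supports of the sparse parameter vectors of a mixture can be recovered from a number of samples logarithmic in the dimension, for every family of distributions with polynomial moments. We give a short, self-contained proof. The number of parameter vectors that vanish on given coordinates is the optimal value of a least-squares problem in the moments, so one linear system computes it and one matrix inequality controls the error. For $\ell$ components with non-zero entries of magnitude at least $\delta$, the argument also lowers the exponent of $1/\delta$ in the sample complexity from $4\ell(\lfloor\log \ell\rfloor+1)$ to $4\ell$. It applies to mixtures of linear regressions as well.

## 1 Introduction

A mixture model describes data drawn from several unlabelled subpopulations. When each subpopulation has a sparse, high-dimensional parameter vector, a basic task is to find which coordinates matter to which subpopulation. This is the support recovery problem. Different vectors may be arbitrarily close or even equal, so one cannot begin by clustering the samples.

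The main theorem of Mazumdar and Pal [1, Section 3.1] solves this problem for a broad class of mixtures, including Gaussian, Poisson and uniform ones. We reprove it with a different efficient algorithm. The only probabilistic tools needed are the inequalities of Chebyshev and Hoeffding.

### 1.1 Notations

Let $[n]=\{1,\dots,n\}$, and let $\log$ have base 2. For a vector $z$ of non-negative integers, put $|z|=\sum_i z_i$ and $x^z=\prod_i x_i^{z_i}$. We write $u<z$ if $u\le z$ entrywise and $u\neq z$. A polynomial is identified with its vector of coefficients. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. All constants hidden in $O(\cdot)$ are absolute.

### 1.2 Formal Problem Statements

The unknown is a multiset $\mathcal V=\{v^{(1)},\dots,v^{(\ell)}\}$ of $k$-sparse vectors in $\mathbb R^n$. Samples are independent, and each begins with a hidden, uniformly random index $j\in[\ell]$.

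**Mixtures of Distributions (MD).** We are given a family $\mathbf P(\theta)$ of distributions on $\mathbb R$ whose moments satisfy
$$\mathbb E_{x\sim \mathbf P(\theta)}\,x^t=\sum_{a=0}^{t}\beta_{t,a}\theta^a,\qquad \beta_{t,t}\ne0 .$$
Given $j$, the sample $x\in\mathbb R^n$ has independent coordinates $x_i\sim\mathbf P(v^{(j)}_i)$.

**Mixtures of Linear Regressions (MLR).** The sample is $(x,y)$, where $y=\langle v^{(j)},x\rangle+\xi$. Here $x\sim\mathcal N(0,I_n)$, $\xi\sim\mathcal N(0,\sigma^2)$ and $j$ are independent.

**Definition 1.** An algorithm achieves *exact support recovery* if it outputs the multiset $\{\operatorname{supp}(v^{(j)}):j\in[\ell]\}$.

As in [1], we make the following assumption throughout.

**Assumption 1.** For some $0<\delta\le R$, each vector in $\mathcal V$ has Euclidean norm at most $R$, and each of its non-zero entries has magnitude at least $\delta$.

The algorithm is given $\ell$, $k$, $\delta$ and a failure probability $\gamma$. It does not use $R$.

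### 1.3 Discussion on Our Results and Other Related Works

**Mixtures of Distributions.** The only earlier proof we know is that of Mazumdar and Pal, and our comparisons refer to the arXiv text of [1]. It has four stages:

1. Power sums of the parameters are computed recursively from the moments, with an induction to track the errors.
2. Newton's identities convert these to elementary symmetric polynomials, with a second error induction.
3. An inclusion–exclusion induction gives the number of supports showing each pattern on each small set of coordinates.
4. A decoder of Gandikota, Mazumdar and Pal [2] recovers the supports from these pattern counts.

We replace the first stage by an unbiased estimator and the second by a least-squares problem (Lemma 2). A one-paragraph recursion (Lemma 1) replaces the last two. No approximate quantity passes through a recursion. The outcome is Theorem 1, which implies the bound of [1] (Theorem 2).

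Related work has different goals. Fan and Li [3] recover a discrete measure from noisy moments in transportation distance. Pham, Rinaldo and Ho [4] give Wasserstein rates for Gaussian mixtures with sparse means. Li and Mazumdar [5] recover supports of classifiers from chosen queries when each support has a private coordinate.

**Mixtures of Linear Regressions.** The general MLR result in [1, Section 3.3.2] assumes a known gap between distinct norms, and its bound is polynomial in $k$ and $1/\gamma$. Theorem 3 needs no gap and is logarithmic in both, although exponential in $\ell$. We do not revisit the results of [1] on classifiers or maximal supports.

**Main Technical Contribution.** Our contribution is the observation that a regularized Christoffel function computes the required counts exactly after rounding, with no separation between components. The ingredients have the following origins.

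- The Christoffel function, its variational formula and its relation to point masses are classical; see [6] and [7, Theorem 3.1]. Regularizing it by a multiple of the identity appears in [8].
- Moment matrices and unbiased estimates of the moments of a mixing distribution are standard [9, 10].
- The halving and peeling in Lemma 1 are ideas from [2]. We apply them directly to the counts, so patterns are never needed.
- Finding the union of the supports first, and using medians of means, follows [1].

**Organization.** Section 2 reduces support recovery to estimating moments. Section 3 applies the reduction to the two models. Their proofs are in Appendices B and A respectively, and Appendix C recalls the median-of-means bound.

## 2 Preliminaries

Let $T$ be the union of the supports, so that $|T|\le \ell k$. Put
$$s=\lfloor\log\ell\rfloor+1,\qquad N=(2\ell)^s\big(n+(\ell k)^s\big),$$
and note that $s\le\ell<2^s$. For $C\subseteq[n]$, define
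$$Z(C)=\big|\{j\in[\ell]:\operatorname{supp}(v^{(j)})\cap C=\emptyset\}\big| .$$

**Lemma 1.** *The multiset of supports can be computed from the numbers $Z(C)$ with $C\subseteq T$ and $|C|\le s$.*

We obtain these numbers from the rescaled moments
$$\mu_z=\sum_{j=1}^{\ell}(v^{(j)}/\delta)^z .$$
The underlying identity is
$$Z(C)=\min\Big\{\sum_{j=1}^{\ell} p(v^{(j)}/\delta)^2:\ p\in\mathbb R[\theta_i:i\in C],\ \deg p\le\ell,\ p(0)=1\Big\}.$$
Each vector that vanishes on $C$ must contribute 1 to the sum. Each remaining vector can be made to contribute 0 at the cost of one linear factor in $p$.

The next lemma is the noisy version of this identity. Put
$$\lambda=4^{-\ell}/4,\qquad \varepsilon=16^{-\ell}/8 .$$

**Lemma 2.** *Let $|C|\le\ell$, and suppose $|\hat\mu_z-\mu_z|\le\varepsilon$ for all $z$ supported in $C$ with $|z|\le2\ell$. Form the matrix*
$$A=(\hat\mu_{a+b})_{a,b}+\lambda I,$$
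*indexed by the exponent vectors $a,b$ supported in $C$ with $|a|,|b|\le\ell$. Then $A$ is positive definite, and*
$$Z(C)\le \frac1{(A^{-1})_{0,0}}\le Z(C)+\frac38 .$$

Write $\hat Z(C)$ for the integer nearest to $1/(A^{-1})_{0,0}$.

> **Algorithm 1: Exact support recovery from the estimates $\hat\mu_z$**
>
> 1. Set $\hat T=\{i\in[n]:\hat Z(\{i\})<\ell\}$.
> 2. Compute $\hat Z(C)$ for all $C\subseteq\hat T$ with $|C|\le s$.
> 3. Decode the supports by Lemma 1.

Let $\mathcal F$ consist of the singletons of $[n]$ and the subsets of $T$ of size at most $s$. A correct run uses only the exponents in
$$\mathcal E=\{z:\ |z|\le2\ell,\ \operatorname{supp}(z)\in\mathcal F\}.$$

**Corollary 1.** *Let $H_z$ be known functions of one sample, with $H_0=1$, such that*
$$\mathbb E H_z=\mu_z/\ell\quad\text{and}\quad \mathbb E H_z^2\le\tau\qquad\text{for all }z\in\mathcal E .$$
*Let $\hat\mu_z$ be a median-of-means estimate of $\mathbb E[\ell H_z]$. Then Algorithm 1 achieves exact support recovery with probability at least $1-\gamma$ from*
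$$O\big(\ell^2\,256^{\ell}\,\tau\,\log(N/\gamma)\big)\tag{1}$$
*samples.*

## 3 Exact Support Recovery

### 3.1 Mixtures of Distributions

The matrix $\beta=(\beta_{t,a})_{0\le t,a\le2\ell}$, with $\beta_{t,a}=0$ for $a>t$, is triangular with non-zero diagonal. We may therefore define
$$h_t(x)=\delta^{-t}\sum_{a\le t}(\beta^{-1})_{t,a}\,x^a,\qquad H_z(x)=\prod_i h_{z_i}(x_i).\tag{2}$$

**Theorem 1.** *In the MD setting, let $\tau=\max_{z\in\mathcal E}\mathbb EH_z^2$. Then the number of samples in (1) suffices for exact support recovery with probability at least $1-\gamma$.*

*Proof.* By construction, $h_0=1$ and $\mathbb E_{\mathbf P(\theta)}h_t=(\theta/\delta)^t$. Independence of the coordinates gives $\mathbb E[H_z\mid j]=(v^{(j)}/\delta)^z$. Average over $j$ and apply Corollary 1. ∎

**Additional Notations for MD.** The following quantities serve only to state the bound of [1]. For $z,u\in\{0,\dots,2\ell\}^s$, let $\zeta_{z,u}=\prod_i\beta_{z_i,u_i}$. Define
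$$K=\max_z\ \sum_{r\ge0}\ \sum_{z=z^{(0)}>\dots>z^{(r)}}\frac{\prod_{a=1}^r|\zeta_{z^{(a-1)},z^{(a)}}|}{\prod_{a=0}^r|\zeta_{z^{(a)},z^{(a)}}|},$$
$$W=\max\big\{\mathbb E x^{2z}:\ z\in\{0,\dots,2\ell\}^n,\ \operatorname{supp}(z)\in\mathcal F\big\},$$
$$\Phi=\frac{\delta^{2\ell s}}{2\big(3\ell\max(R^{2\ell s},2^\ell R^{\ell+s})\big)^{\ell-1}\,\ell!\;\ell K},\qquad f_{\ell,\mathcal V}=\frac W{\Phi^2}.$$

**Theorem 2 (Mazumdar and Pal [1]).** *In the MD setting, let Assumption 1 hold with $R\ge1$. Then*
$$O\Big(\lceil f_{\ell,\mathcal V}\rceil\,\log\big(\gamma^{-1}(2\ell)^s(n+(\ell k)^s)\big)\Big)$$
*samples suffice for exact support recovery with probability at least $1-\gamma$.*

The proof, in Appendix A.1, compares $\tau$ with $f_{\ell,\mathcal V}$.

**Remark 1 (Conventions).** The ceiling is immaterial, since the proof shows $f_{\ell,\mathcal V}\ge4$ unless $\mathcal V=\{0\}$. We have also made explicit two conventions on which the proof in [1] relies. Theorem 1 needs neither.

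- The weights $\zeta$ enter the error bounds in absolute value.
- The radius satisfies $R\ge1$. Some such normalization is necessary: for unit-variance Gaussians with $\ell=8$ and $R=\delta\to0$, the formula gives $f_{\ell,\mathcal V}\to0$, while different supports become indistinguishable.

**Remark 2 (Limited independence).** Each $H_z$ that we use involves at most $s$ coordinates. Hence $s$-wise independence given $j$ is enough, as it is in [1].

**Remark 3 (Computational complexity).** A successful run solves $O(n+(\ell k)^s)$ linear systems, each of order at most $(\ell+1)^s$. Decoding makes $O(\ell s)$ passes over the table of counts. The number of arithmetic operations is thus polynomial in $N$ and the sample size.

**Example.** For $\mathbf P(\theta)=\mathcal N(\theta,\sigma^2)$ we have $h_t(x)=(\sigma/\delta)^t\mathrm{He}_t(x/\sigma)$, where $\mathrm{He}_t$ is the monic Hermite polynomial for the standard Gaussian. The expansion $\mathrm{He}_t(a+g)=\sum_r\binom tr a^{t-r}\mathrm{He}_r(g)$ and orthogonality give
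$$\delta^{2t}\,\mathbb E h_t^2=\sum_{r=0}^t\binom tr^2r!\,\sigma^{2r}\theta^{2(t-r)}\le(\theta^2+t\sigma^2)^t .$$
Theorem 1 therefore gives the sample bound
$$O\Big(\ell^2\big(16(R^2+2\ell\sigma^2)/\delta^2\big)^{2\ell}\log(N/\gamma)\Big).$$

### 3.2 Mixtures of Linear Regressions

Only the functions $H_z$ change in this setting. They are given in Appendix A.2.

**Theorem 3.** *In the MLR setting,*
$$O\Big(\ell^2\big(192(R^2+\sigma^2)/\delta^2\big)^{2\ell}\log(N/\gamma)\Big)$$
*samples suffice for exact support recovery with probability at least $1-\gamma$.*

## Appendix A. Detailed Proofs

### A.1 Mixtures of Distributions

*Proof of Theorem 2.* Split the triangular matrix $\zeta=\beta^{\otimes s}$ into its diagonal part $D$ and its strictly triangular part $L$. The finite expansion
$$\zeta^{-1}=\sum_{r\ge0}(-D^{-1}L)^rD^{-1}$$
shows that each row of $\zeta^{-1}$ has absolute sum at most $K$.

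Let $z\in\mathcal E$. By (2), the coefficients of $\delta^{|z|}H_z$ form a row of $(\beta^{-1})^{\otimes s}=\zeta^{-1}$, namely the row indexed by the non-zero entries of $z$ padded with zeros. Each monomial $x^u$ in $H_z$ has $u\le z$, so $\mathbb Ex^{2u}\le W$. The triangle inequality in $L^2$ gives
$$\mathbb EH_z^2\le\delta^{-2|z|}K^2W,\qquad\text{and hence}\qquad \tau\le\min(1,\delta)^{-4\ell}K^2W.\tag{3}$$

Suppose that $\ell\ge2$ or $\delta\le1$. Since $R\ge\max(1,\delta)$, we have $R^{2\ell s(\ell-1)}\delta^{-2\ell s}\ge\min(1,\delta)^{-2\ell}$. Therefore
$$f_{\ell,\mathcal V}\ \ge\ 4\ell^2(\ell!)^2\min(1,\delta)^{-4\ell}K^2W\ \ge\ 4\ell^2(\ell!)^2\,\tau .$$
As $256^\ell=O((\ell!)^2)$, Theorem 1 gives the claim.

The remaining case is $\ell=1$ and $\delta>1$, with a single vector $v$. By (3), $f_{1,\mathcal V}=4K^2W/\delta^4\ge4\,\mathbb Eh_2(x_i)^2$ for every $i$. The mean $\mathbb Eh_2(x_i)=(v_i/\delta)^2$ is either 0 or at least 1. Estimating these $n$ means to within $1/4$ by Lemma 3 finds the support from $O(\lceil f_{1,\mathcal V}\rceil\log(N/\gamma))$ samples. ∎

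### A.2 Mixtures of Linear Regressions

*Proof of Theorem 3.* We use Hermite cross-moments, as in [11]; the multilinear ones also appear in [1]. With $t=|z|$, put
$$\mathrm{He}_z(x)=\prod_i\mathrm{He}_{z_i}(x_i),\qquad H_z(x,y)=\frac{y^t\,\mathrm{He}_z(x)}{t!\,\delta^t}.$$
Gaussian integration by parts gives
$$\mathbb E[y^t\mathrm{He}_z(x)\mid j]=\mathbb E\big[\partial_x^z(\langle v^{(j)},x\rangle+\xi)^t\mid j\big]=t!\,(v^{(j)})^z,$$
so $\mathbb EH_z=\mu_z/\ell$.

By Gaussian hypercontractivity [12, Chapter 5], a polynomial $g$ of degree at most $t$ in independent standard Gaussians satisfies $\mathbb Eg^4\le9^t(\mathbb Eg^2)^2$. Since $\mathbb E\,\mathrm{He}_z^2=\prod_iz_i!\le t!$, we get $\mathbb E\,\mathrm{He}_z^4\le9^t(t!)^2$. Also,
$$\mathbb Ey^{4t}\le(4t-1)!!\,(R^2+\sigma^2)^{2t}\le16^t(t!)^2(R^2+\sigma^2)^{2t}.$$
Cauchy–Schwarz now gives $\mathbb EH_z^2\le(12(R^2+\sigma^2)/\delta^2)^t$. Apply Corollary 1 with $\tau=(12(R^2+\sigma^2)/\delta^2)^{2\ell}$. ∎

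## Appendix B. Missing Proofs from Section 2

*Proof of Lemma 1.* For any multiset of subsets of $T$, let its *$r$-table* list, for each $C\subseteq T$ with $|C|\le r$, the number $Z(C)$ of members disjoint from $C$. We claim that one member can be found from the $r$-table whenever the size $w=Z(\emptyset)$ satisfies $1\le w<2^r$. Note that this condition forces $r\ge1$.

If $Z(\{i\})\in\{0,w\}$ for every $i\in T$, then every member equals $\{i:Z(\{i\})=0\}$. Otherwise some $i$ splits the multiset into two non-empty parts: the members avoiding $i$ and the members containing $i$. Their $(r-1)$-tables are
$$C\mapsto Z(C\cup\{i\})\qquad\text{and}\qquad C\mapsto Z(C)-Z(C\cup\{i\}).$$
The smaller part has fewer than $2^{r-1}$ members, so we recurse on it. This proves the claim.

Since $\ell<2^s$, we can find one support $S$. Subtract $\mathbf 1[S\cap C=\emptyset]$ from each entry of the original $s$-table, and repeat until all $\ell$ supports are found. ∎

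*Proof of Lemma 2.* Let $u^{(j)}$ be the restriction of $v^{(j)}/\delta$ to $C$, and let $M=(\mu_{a+b})_{a,b}$. For each polynomial $p$ of degree at most $\ell$ on $\mathbb R^C$,
$$p^\top Mp=\sum_jp(u^{(j)})^2 .$$
The order of $M$ is $\binom{\ell+|C|}{\ell}\le4^\ell$, so the symmetric matrix of estimation errors has operator norm at most $4^\ell\varepsilon=\lambda/2$. Thus
$$M+\tfrac\lambda2I\ \preceq\ A\ \preceq\ M+\tfrac{3\lambda}2I,\tag{4}$$
and $A$ is positive definite.

Let $e_0$ represent the constant polynomial 1. Cauchy–Schwarz gives $p(0)^2=(e_0^\top p)^2\le(A^{-1})_{0,0}\,p^\top Ap$, with equality for multiples of $A^{-1}e_0$. Hence
$$\frac1{(A^{-1})_{0,0}}=\min_{p(0)=1}p^\top Ap .$$

If $p(0)=1$, then (4) gives $p^\top Ap\ge\sum_jp(u^{(j)})^2\ge Z(C)$. This is the lower bound.

For the upper bound, choose a non-zero coordinate $i_j$ of each non-zero $u^{(j)}$, and set
$$p(\theta)=\prod_{j:\,u^{(j)}\ne0}\Big(1-\frac{\theta_{i_j}}{u^{(j)}_{i_j}}\Big).$$
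This polynomial has degree at most $\ell$, equals 1 at the origin, and vanishes at each non-zero $u^{(j)}$. So $p^\top Mp=Z(C)$. Since $|u^{(j)}_{i_j}|\ge1$, the coefficients of each factor have absolute sum at most 2, and therefore $\|p\|_2\le\|p\|_1\le2^\ell$. By (4),
$$p^\top Ap\le Z(C)+\tfrac{3\lambda}2\,4^\ell=Z(C)+\tfrac38 .\qquad∎$$

*Proof of Corollary 1.* The family $\mathcal F$ has at most $n+(\ell k)^s$ non-empty members. Each is the support of at most $(2\ell)^s$ exponents in $\mathcal E$. So $\mathcal E$ has at most $N$ non-zero elements, and $\hat\mu_0=\ell$ is exact.

Apply Lemma 3 to each $\ell H_z$, using the same samples, with accuracy $\varepsilon$ and $\eta=\gamma/N$. Since $\tau\ge1$, the sample size is as in (1). The set $\mathcal E$ does not depend on the samples, so a union bound shows that, with probability at least $1-\gamma$,
$$|\hat\mu_z-\mu_z|\le\varepsilon\qquad\text{for all }z\in\mathcal E .$$
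On this event, Lemma 2 gives $\hat Z(C)=Z(C)$ for every $C\in\mathcal F$, because $\mathcal F$ is closed under taking subsets. Hence $\hat T=T$, the counts in Step 2 are exact, and Lemma 1 returns the supports. ∎

## Appendix C. Technical Lemmas

**Lemma 3 (Median of means).** *Let $\mathbb EY^2\le V$ with $V>0$, let $\varepsilon>0$ and $0<\eta<1$, and let $b$ be the least odd integer with $b\ge8\ln(1/\eta)$. Take $b$ independent batches, each of at least $4V/\varepsilon^2$ independent copies of $Y$. With probability at least $1-\eta$, the median of the batch averages is within $\varepsilon$ of $\mathbb EY$.*

*Proof.* By Chebyshev's inequality, each average errs by more than $\varepsilon$ with probability at most $1/4$. The median does so only if at least half of the averages do. By Hoeffding's inequality, this has probability at most $e^{-b/8}\le\eta$. ∎
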